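# On the Best Lower-Limit Rates of the Extragradient and Line-Search Algorithms for Monotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the convergence rates of two algorithms of Quoc and Muu can be improved on a fixed monotone equilibrium problem in $R^n$. For the extragradient algorithm, let $\beta_n$ be the supremum of the exponents $\beta$ for which $\liminf k^\beta\|x^k-y^k\|=0$ on every solvable monotone problem of Lipschitz type. The regularization parameter is assumed to be small, except for mixed variational inequalities, where the whole usual range is allowed. For $n=2m+1\ge 9$ we prove that $\beta_n$ is the root in $(1/2,3/4)$ of
$$(m-1)^{m-1}(2\beta)^m=2m^m(1-\beta).$$
It follows that $\beta_n=\frac12+\frac{1+\ln(n/2)}{n}+O\big(\frac{\ln^2n}{n^2}\big)$. For the line-search algorithm, which assumes no Lipschitz condition, the exponent $1/2$ cannot be improved. On continuous monotone problems in $R^3$, its step lengths can dominate any given nonincreasing square-summable sequence.

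**Key words:** Equilibrium problem, extragradient method, line-search algorithm, rate of convergence, lower bound.

**AMS Mathematics Subject Classification:** 65K10, 90C33, 47H05.

## 1 Introduction and the Problem Statement

Given a nonempty closed convex set $K\subseteq R^n$ and a bifunction $f:K\times K\to R$ vanishing on the diagonal, the equilibrium problem is to
$$\textit{find } x^*\in K \textit{ with } f(x^*,y)\ge 0 \textit{ for every } y\in K. \tag{EP}$$

Quoc and Muu [14] gave two algorithms for pseudomonotone $f$, each with a statement on its rate. The first extends the extragradient method [12]. Its convergence is called Q-linear in [14], but the proof only bounds the ratio of successive errors by one. What it does give is square summability of the residuals $r_k=\|x^k-y^k\|$, and hence $\liminf\sqrt k\,r_k=0$. The second algorithm uses a line search in the manner of Konnov [11]. For its step lengths, Theorem 4.1 of [14] states that
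$$\liminf_{k\to\infty}\ \sigma_k\|g^k\|\sqrt{k+1}=0. \tag{1.1}$$
These estimates concern one fixed problem in a fixed finite dimension. We ask whether the exponent $1/2$ is the right one in that setting.

For monotone Lipschitz variational inequalities, the extragradient residual is known to be $O(k^{-1/2})$ at every iterate [3, 8, 16]; see [15] for recent $o(k^{-1/2})$ estimates. The matching lower bounds that we know are of two kinds. In [7], and in [9] for the proximal point method, the problem depends on the number of iterations. In [2, 5], which treat proximal and splitting methods, the problem is fixed but the space is infinite-dimensional. Neither kind shows how slow a single problem in $R^n$ can be at all iterations.

For the extragradient algorithm on monotone problems, with the parameter ranges of Definition 3.1, we find the exact lower-limit exponent in every odd dimension $n\ge9$. It is an algebraic number larger than $1/2$. In $R^9$, for instance, it is the root $0.7429\ldots$ of $27\beta^4=32(1-\beta)$. The reason is that a slow orbit must keep passing to lower frequencies of rotation. Each frequency occupies a plane, and monotonicity forbids the quick reuse of a plane. For the line-search algorithm we show that square summability is the best possible information, already for continuous monotone bifunctions on $R^3$.

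Section 2 recalls the algorithms and settles the pseudomonotone case by an example. Section 3 proves the improved rate of the extragradient algorithm and the matching lower bound. Section 4 treats the line search, and Section 5 lists some values of the exponent.

## 2 The Algorithms and a Pseudomonotone Example

**2.1. The Algorithms.** As in [14], we assume that $f$ is lower semicontinuous, $f(\cdot,y)$ is upper semicontinuous, $f(x,\cdot)$ is convex and subdifferentiable, and (EP) has a solution.

**Definition 2.1.** The bifunction $f$ is called

(a) *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in K$;

(b) *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$;

(c) *of Lipschitz type* [13], with constants $c_1,c_2>0$, if
$$f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2\quad\forall x,y,z\in K. \tag{2.1}$$

A mixed variational inequality corresponds to
$$f(x,y)=\langle T(x),y-x\rangle+\varphi(y)-\varphi(x) \tag{2.2}$$
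with $\varphi$ convex. If $T$ is $L$-Lipschitz, then (2.1) holds with $c_1=c_2=L/2$. When we apply an algorithm to an operator $T$ on $R^n$, we mean (2.2) with $K=R^n$ and $\varphi=0$.

**ALGORITHM 1.** For $\rho>0$ and $x^0\in K$, set
$$y^k=\arg\min_{y\in K}\{\rho f(x^k,y)+\tfrac12\|y-x^k\|^2\},\qquad x^{k+1}=\arg\min_{y\in K}\{\rho f(y^k,y)+\tfrac12\|y-x^k\|^2\}.$$

Put $r_k=\|x^k-y^k\|$. If $r_k=0$, the sequence stays constant from then on. If $f$ is pseudomonotone, (2.1) holds and $\rho\max\{c_1,c_2\}<1/2$, then $\{x^k\}$ is bounded and $\sum r_k^2<\infty$ [14, Theorem 3.1(ii)].

**ALGORITHM 2.** Fix $\rho>0$, $\alpha,\theta\in(0,1)$ and $\gamma\in(0,2)$. Compute $y^k$ as above. Let $\theta_k$ be the largest $t\in\{1,\theta,\theta^2,\dots\}$ for which $z=(1-t)x^k+ty^k$ satisfies
$$\rho f(z,y^k)+\tfrac\alpha2\|y^k-x^k\|^2\le0, \tag{2.3}$$
and call the corresponding point $z^k$. With $g^k\in\partial_yf(z^k,z^k)$, set
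$$\sigma_k=\frac{-\theta_kf(z^k,y^k)}{(1-\theta_k)\|g^k\|^2},\qquad x^{k+1}=P_k(x^k-\gamma\sigma_kg^k).$$
The algorithm stops if $y^k=x^k$ or $g^k=0$.

Here $P_k$ maps into $K$ and does not increase the distance to any point of $K$, so it is the identity when $K=R^n$. For pseudomonotone $f$ one has $\sum(\sigma_k\|g^k\|)^2<\infty$ [14, Lemma 4.3(iv)].

Replacing $f$ by $\rho f$ reduces both algorithms to $\rho=1$. Replacing $f(x,y)$ by $c^2f(x/c,y/c)$ on $cK$ multiplies the iterates and step lengths by $c$ and preserves Lipschitz constants. We write $A\lesssim B$ if $A\le CB$ with $C$ independent of the iteration indices, and $A\asymp B$ if $A\lesssim B\lesssim A$. The complex plane is identified with $R^2$, and $\mathrm i$ is the imaginary unit.

**2.2. An Example.** The following lemma will also be used in Section 4.

**Lemma 2.1** *Let $\{\epsilon_k\}$ be positive, nonincreasing and square summable. There are $R_0,c>0$ and a nondecreasing $1$-Lipschitz function $\psi:[0,\infty)\to[0,\infty)$, vanishing exactly at $0$, with the following property. Every nonnegative sequence that starts at $R_0$ and satisfies $R_{k+1}^2\ge R_k^2-\psi(R_k)^2$ has $\psi(R_k)\ge c\,\epsilon_k$ for all $k$.*

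**Proof.** The means $\bar\epsilon_k=(\epsilon_0+\dots+\epsilon_k)/(k+1)\ge\epsilon_k$ are nonincreasing, and they are square summable by Hardy's inequality. Put $S_k=(\sum_{j\ge k}\bar\epsilon_j^2)^{1/2}$ and $c=\epsilon_0/(2S_0)\le 1/2$. Let $\psi$ interpolate the values $\psi(S_k)=c\bar\epsilon_k$ linearly, with $\psi(0)=0$ and $\psi$ constant beyond $S_0$. Its slopes are
$$c\,\frac{\bar\epsilon_k-\bar\epsilon_{k+1}}{S_k-S_{k+1}}\le c\,\frac{\bar\epsilon_k}{k+1}\cdot\frac{2S_0}{\bar\epsilon_k^2}\le1 .$$
Hence $R^2-\psi(R)^2$ is nondecreasing in $R$. With $R_0=S_0$, induction gives $R_k\ge S_k$. □

**Proposition 2.1** *For $\{\epsilon_k\}$ as above and $0<\rho L<1$, there are a pseudomonotone $L$-Lipschitz operator $T$ on $R^2$ with $T(0)=0$ and a run of Algorithm 1 with $r_k\ge\epsilon_k$ for all $k$.*

**Proof.** Take $T(x)=L\psi(|x|)\,\mathrm ix/|x|$, $T(0)=0$, and $|x^0|=R_0$. This operator is $L$-Lipschitz. It is pseudomonotone because it is a pointwise positive multiple of the monotone operator $x\mapsto \mathrm ix$. Since $\langle T(y^k),y^k\rangle=0$,
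$$|x^{k+1}|^2=|x^k|^2-2\langle\rho T(y^k),x^k-y^k\rangle+|\rho T(y^k)|^2\ge|x^k|^2-r_k^2,$$
where $r_k=\rho L\psi(|x^k|)$. Apply Lemma 2.1 and rescale. □

Thus pseudomonotonicity alone allows no exponent above $1/2$, and we turn to monotone problems.

## 3 The Exponent of the Extragradient Algorithm

**Definition 3.1.** A run of Algorithm 1 is *admissible* if $f$ is monotone and one of the following holds:

(A) $f$ satisfies (2.1) and $\rho\max\{c_1,c_2\}\le1/250$;

(B) $f$ has the form (2.2), $T$ is $L$-Lipschitz and $\rho L<1$.

We denote by $\beta_n$ the supremum of all $\beta$ such that $\liminf k^\beta r_k=0$ for every admissible run in $R^n$.

For $m\ge4$, let $b_m$ be the solution in $(0,1)$ of
$$\max_{\lambda>0}\ \lambda^{m-1}\Big(\beta-\frac\lambda2\Big)=1-\beta. \tag{3.1}$$
The maximum is attained at $\lambda=2\beta(m-1)/m$, so (3.1) is the equation in the abstract, and its solution is unique. Evaluation at $\beta=1/2$ gives $b_m>1/2$. The inequality $b_m<3/4$ amounts to $(\frac32(1-\frac1m))^{m-1}>\frac m3$. This is checked directly for $m=4$, and it follows from $(3/2)^{m-1}>em/3$ for $m\ge5$.

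**3.1. Regularity of the Iterates.** Put $d^k=x^k-x^{k+1}$ and $\Gamma(i,j)=\langle d^i-d^j,x^i-x^j\rangle$.

**Lemma 3.1** *For an admissible run, $\|d^k\|\asymp r_k$ and the following hold:*

(i) $\{x^k\}$ is bounded;

(ii) $\sum_{i\ge0}|\Gamma(i,i+l)|\lesssim1$, uniformly in $l\ge0$;

(iii) $\sup_{k\ge t}\|d^k\|^2+\sum_{k\ge t}\|d^{k+1}-d^k\|^2\lesssim\|d^t\|^2$, uniformly in $t$.

**Proof.** Take $\rho=1$. In both cases (2.1) holds with $c_1=c_2=\kappa<1/2$, so (i) holds and $\sum r_k^2<\infty$. The optimality conditions of the two subproblems say that, for all $u\in K$,
$$f(x^k,u)-f(x^k,y^k)\ge\langle x^k-y^k,u-y^k\rangle, \tag{3.2}$$
$$f(y^k,u)-f(y^k,x^{k+1})\ge\langle d^k,u-x^{k+1}\rangle. \tag{3.3}$$
Let $e^k=x^{k+1}-y^k$. Adding (3.2) at $x^{k+1}$ to (3.3) at $y^k$ and using (2.1), we get $\|e^k\|^2\le\kappa r_k^2+\kappa\|e^k\|^2$. Since $\kappa/(1-\kappa)<1$, this gives $\|d^k\|\asymp r_k$.

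By (2.1) and (3.2), $f(y^i,x^{i+1})\ge-Cr_i^2$. So (3.3) yields
$$f(y^i,y^j)\ge\langle d^i,x^j-x^i\rangle-C(r_i^2+r_j^2).$$
Exchanging $i$ and $j$ and using monotonicity, we obtain $\Gamma(i,j)\ge-2C(r_i^2+r_j^2)$. On the other hand,
$$2\Gamma(i,i+l)=\|x^i-x^{i+l}\|^2-\|x^{i+1}-x^{i+l+1}\|^2+\|d^i-d^{i+l}\|^2,$$
so the partial sums over $i$ are bounded above, uniformly in $l$. This proves (ii).

*Proof of (iii) in case (B).* We use the tangent residual argument of [3, 16]. For $k\ge1$ put $a^k=d^{k-1}+T(x^k)-T(y^{k-1})$ and $b^k=x^k-y^k$. Add (3.3) for $k-1$ at $y^k$, (3.2) at $x^{k+1}$, and (3.3) at $x^k$. The values of $\varphi$ cancel, and $\langle T(x^k)-T(x^{k+1}),d^k\rangle\ge0$ leaves
$$\langle a^{k+1},d^k\rangle+\langle b^k,b^k-d^k\rangle-\langle a^k,b^k\rangle\le0 .$$
Since $b^k-d^k=e^k$ and $\|a^{k+1}-d^k\|\le L\|e^k\|$, it follows that
$$\|a^{k+1}\|^2+\|a^k-b^k\|^2+(1-L^2)\|e^k\|^2\le\|a^k\|^2 .$$
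Sum over $k>t$ and note that $\|a^{t+1}\|\lesssim r_t$. Then (iii) follows from $d^k=a^k+(b^k-a^k)-e^k$ and $\|a^k-d^{k-1}\|\le L\|e^{k-1}\|$.

*Proof of (iii) in case (A).* Now $\kappa\le1/250$. From (2.1) and (3.3),
$$f(x^k,u)\ge\langle d^{k-1},u-x^k\rangle-\kappa\|e^{k-1}\|^2-\kappa\|u-x^k\|^2\quad\forall u\in K. \tag{3.4}$$
By (3.2), $f(x^k,y^k)\le-r_k^2$. Thus (3.4) at $y^k$ gives $r_k\lesssim r_{k-1}$.

Under our assumptions the resolvent of $f$ exists [1, 4]. That is, there is $z^k\in K$ such that $w^k=x^k-z^k$ satisfies
$$\langle w^k,u-z^k\rangle\le f(z^k,u)\le-f(u,z^k)\quad\forall u\in K. \tag{3.5}$$
Put $p^k=y^k-z^k$, $q^k=x^{k+1}-z^k$ and $\delta^k=w^{k-1}-w^k$. Adding (3.3) at $z^k$ to (3.5) at $x^{k+1}$ and using monotonicity gives
$$\|q^k\|^2\le f(z^k,x^{k+1})-f(z^k,y^k)-f(y^k,x^{k+1})\le\kappa\|p^k\|^2+\kappa\|q^k-p^k\|^2 .$$
Hence $\|q^k\|^2\le4\kappa\|p^k\|^2$. As $e^k=q^k-p^k$ and $d^k=w^k-q^k$, the vectors $p^k,q^k,w^k$ are all $O(r_k)$.

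By (3.5), $0\le\langle\delta^k,z^{k-1}-z^k\rangle=\langle\delta^k,w^k-q^{k-1}\rangle$. Therefore
$$\|w^k\|^2+\tfrac12\|\delta^k\|^2\le\|w^{k-1}\|^2+8\kappa\|p^{k-1}\|^2. \tag{3.6}$$

Next, (3.2) at $z^k$ and (3.5) at $x^k$ give $\|p^k\|^2\le\langle w^k,y^k-x^k\rangle-f(x^k,y^k)$. To bound the last term, write the midpoint of $y^k$ and $z^{k-2}$ as $u=x^k+h/2$, where $h=\delta^k+p^k-q^{k-1}-q^{k-2}$. By convexity and (3.5),
$$2f(x^k,u)\le f(x^k,y^k)+\langle w^{k-2},z^{k-2}-x^k\rangle .$$
Combining this with (3.4), we obtain
$$\|p^k\|^2\le\langle w^{k-2}-w^k,w^k-p^k\rangle+\langle\delta^{k-1}+q^{k-1},h\rangle+2\kappa\|e^{k-1}\|^2+\tfrac\kappa2\|h\|^2 .$$
The two inner products add up to at most
$$\tfrac12(\|w^{k-2}\|^2-\|w^k\|^2)+\langle q^{k-1}-\delta^k,p^k\rangle+\langle\delta^{k-1}+q^{k-1},\delta^k-q^{k-1}-q^{k-2}\rangle .$$
Use $\langle a,b\rangle\le\|a\|^2+\frac14\|b\|^2$ for the first product here and $\langle a,b\rangle\le\frac12\|a\|^2+\frac12\|b\|^2$ for the second. Expanding the squares by the Cauchy–Schwarz inequality and using $\|q^j\|^2\le4\kappa\|p^j\|^2$, we arrive at
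$$\|p^k\|^2\le\|w^{k-2}\|^2-\|w^k\|^2+2\|\delta^{k-1}\|^2+8\|\delta^k\|^2+50\kappa\|p^{k-1}\|^2+14\kappa\|p^{k-2}\|^2. \tag{3.7}$$

Let $P=\sum_{k=t}^N\|p^k\|^2$ and $D=\sum_{k=t+1}^N\|\delta^k\|^2$. Summing (3.6) from $t+1$ and (3.7) from $t+2$ gives
$$\|w^N\|^2+\tfrac12D\le Cr_t^2+8\kappa P,\qquad P\le Cr_t^2+10D+64\kappa P .$$
Since $224\kappa<1$, we get $P+D+\|w^N\|^2\lesssim r_t^2$, uniformly in $N$. As $d^k=w^k-q^k$, (iii) follows. □

**3.2. The Improved Rate.** In the next lemma, $N^{\nu(\tau)}$ should be thought of as the period of a dominant rotation at time $N^\tau$.

**Lemma 3.2** *Let $n\le2m+1$ and $1/2<\beta<3/4$. Suppose that a sequence in $R^n$ satisfies (i)–(iii) of Lemma 3.1 and $\liminf k^\beta\|d^k\|>0$. Then there is a function $\nu$ on the positive rationals such that $\tau/2\le\nu(\tau)\le\beta\tau$ and, for each $\ell>0$, the set*
$$V(\ell)=\{\nu(\tau):\ \tau\ge\ell,\ \ \beta\tau-\nu(\tau)<(1-\beta)\ell\}$$
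*has at most $m$ elements.*

**Proof.** *Step 1: construction of $\nu$.* Fix a rational $\tau>0$ and let $N\to\infty$. Put $t_0=\lceil N^\tau\rceil$ and $J=\lceil\sqrt{\ln N}\rceil$. For large $N$ we have $\|d^{2^Jt_0}\|/\|d^{t_0}\|\ge1/t_0$. So some $t=2^jt_0=N^{\tau+o(1)}$ with $j<J$ satisfies $\|d^{2t}\|\ge N^{-o(1)}\|d^t\|$. Put $v=\|d^t\|\ge N^{-\beta\tau-o(1)}$. By (iii),
$$\|d^i\|\lesssim v\quad(i\ge t),\qquad\|d^i\|\ge N^{-o(1)}v\quad(t\le i<2t).$$

Define
$$H_s(i)=\frac{x^{i+2s}-2x^{i+s}+x^i}{s}=\frac1s\sum_{l=0}^{s-1}(d^{i+l}-d^{i+l+s}).$$
For $S$ a power of two, telescoping gives
$$d^i=\frac12\sum_{s=1,2,4,\dots,S/2}H_s(i)+\frac{x^i-x^{i+S}}S .$$
By (i), we can choose $S\lesssim t^\beta$ so that the last term has norm at most $\|d^i\|/2$ for all $t\le i<2t$. The sum has $O(\ln N)$ terms. By the pigeonhole principle, there are $s<S$ and a set $E$ of integers in $[t,2t)$ with
$$|E|\ge N^{-o(1)}t,\qquad\|H_s(i)\|\ge N^{-o(1)}v\quad(i\in E). \tag{3.8}$$

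The sequence $H_s$ is a combination of shifts of $d^i-d^{i+1}$, with nonnegative weights of total $s$. Minkowski's inequality and (iii) give $\sum_{i\ge t}\|H_s(i)\|^2\lesssim s^2v^2$. Comparing with (3.8), we get $s\ge N^{\tau/2-o(1)}$. Pass to a diagonal subsequence of $N$ along which $\ln s/\ln N$ converges for every rational $\tau$, and call the limit $\nu(\tau)$. Then $\tau/2\le\nu(\tau)\le\beta\tau$.

*Step 2: test vectors.* Suppose that $\tau_1,\dots,\tau_{m+1}$ satisfy the conditions defining $V(\ell)$ and that $\nu(\tau_1)<\dots<\nu(\tau_{m+1})$. Let $t_a,v_a,s_a,E_a$ be the data belonging to $\tau_a$.

On $R^{2n}$ consider the symmetric form $B((x,d),(x',d'))=\langle d,x'\rangle+\langle d',x\rangle$, and put $Z^i=(x^i,d^i)$. If $\sum\mu_i=\sum\mu'_j=0$, then
$$B\Big(\sum\mu_iZ^i,\sum\mu'_jZ^j\Big)=-\sum_{i,j}\mu_i\mu'_j\,\Gamma(i,j). \tag{3.9}$$
For $i=i_a\in E_a$ and $s=s_a$, let
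$$Z_{a1}=\frac1s\sum_{l=0}^{s-1}(Z^{i+l}-Z^{i+l+s}),\qquad Z_{a2}=Z^{i+2s}-2Z^{i+s}+Z^i .$$
In both combinations the coefficients have sum zero and absolute sum at most $4$.

Choose the $i_a\in E_a$ uniformly and independently. By (3.9) and (ii), the expectation of $|B(Z_{ap},Z_{aq})|$ is $O(1/|E_a|)$. For $a\ne b$, the difference $i_a-i_b$ takes at most $t_a+t_b$ values. So the expectation of $|B(Z_{ap},Z_{bq})|$ is $O((t_a+t_b)/(|E_a||E_b|))$. By Markov's inequality, we can fix the $i_a$ so that
$$|B(Z_{ap},Z_{bq})|\le N^{-\min\{\tau_a,\tau_b\}+o(1)}\quad\text{for all }a,b\text{ and }p,q\in\{1,2\}. \tag{3.10}$$

*Step 3: rank.* Write $Z_{ap}=(s_av_aX_{ap},\,v_aG_{ap})$. The vectors $X_{ap},G_{ap}\in R^n$ are bounded uniformly in $N$. Also $G_{a1}=X_{a2}=H_{s_a}(i_a)/v_a$, so
$$\pi_a:=\langle G_{a1},X_{a2}\rangle\ge N^{-o(1)}.$$
For $a\le b$, dividing (3.10) by $v_av_bs_b$ gives
$$\Big|\langle G_{ap},X_{bq}\rangle+\frac{s_a}{s_b}\langle G_{bq},X_{ap}\rangle\Big|\le N^{\beta\tau_a+\beta\tau_b-\min\{\tau_a,\tau_b\}-\nu(\tau_b)+o(1)} .$$
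Let $\tau=\max\{\tau_a,\tau_b\}$. Since $\nu(\tau_b)\ge\nu(\tau)$, the limiting exponent is at most $\beta\tau-\nu(\tau)-(1-\beta)\ell<0$. For $a<b$, the ratio $s_a/s_b$ is also bounded by a negative power of $N$.

Consequently, for some $\eta>0$, the matrix $(\langle G_{ap},X_{bq}\rangle)$ of order $2m+2$ is within $O(N^{-\eta})$ of a bounded block triangular matrix with diagonal blocks
$$\begin{pmatrix}0&\pi_a\\-\pi_a&0\end{pmatrix}.$$
Its determinant is $\prod_a\pi_a^2+O(N^{-\eta})$, which is nonzero for large $N$. But its rank is at most $n\le2m+1$, a contradiction. □

**Theorem 3.1** *Let $m\ge4$ and $n\le2m+1$. Every admissible run of Algorithm 1 in $R^n$ satisfies*
$$\liminf_{k\to\infty}k^\beta\|x^k-y^k\|=0\quad\text{for all }\beta<b_m .$$

**Proof.** Suppose this fails for some $\beta<b_m$. We may take $\beta>1/2$. Let $\nu$ be given by Lemma 3.2.

If $\ell\le\tau<\ell(1-\beta)/(\beta-\frac12)$, then $\nu(\tau)\in V(\ell)$. Since $\beta<3/4$, it follows that $\nu(\ell)\in V(\ell)$ for rational $\ell$. It also follows that $\nu$ takes finitely many values on each compact subinterval of $(0,\infty)$.

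Put $\nu_0=\nu(1)$. Given $\nu_j$, let
$$\tau_{j+1}=\inf\{\tau:\nu(\tau)>\nu_j\}\in[\nu_j/\beta,\ 2\nu_j],$$
and let $\nu_{j+1}>\nu_j$ be a value that $\nu$ takes in every neighbourhood of $\tau_{j+1}$. For $j\ge1$ we have $\nu_j\le\beta\tau_j$, so $\lambda_j=\tau_{j+1}/\tau_j$ lies in $[1,2]$. Consider the open intervals
$$I_j=\Big(\frac{\beta\tau_j-\nu_j}{1-\beta},\ \tau_j\Big),\qquad j\ge1 .$$
If a rational $\ell$ lies in $I_j$, then $\nu_j\in V(\ell)$ and $\nu(\ell)\le\nu_{j-1}<\nu_j$. The $\nu_j$ are distinct and $V(\ell)$ also contains $\nu(\ell)$. Hence no rational point, and therefore no real point, lies in more than $m-1$ of the intervals.

Since $\beta<b_m$, there is $\varepsilon>0$ with $\lambda^{m-1}(\beta-\lambda/2)\le e^{-\varepsilon}(1-\beta)$ for all $\lambda>0$. As $\nu_j\ge\lambda_j\tau_j/2$, we obtain
$$I_j\supseteq(e^{-\varepsilon}\lambda_j^{1-m}\tau_j,\ \tau_j).$$
For $1\le j\le J$, these smaller intervals lie in $(c\tau_1,\tau_{J+1})$, where $c=e^{-\varepsilon}2^{1-m}$. Measuring them with $d\ell/\ell$, we find
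$$\varepsilon J+(m-1)\ln\frac{\tau_{J+1}}{\tau_1}\le(m-1)\ln\frac{\tau_{J+1}}{c\,\tau_1}.$$
This is false for large $J$. □

**3.3. The Matching Lower Bound.** We prescribe an orbit and then extend the operator, a device that goes back at least to Genel and Lindenstrauss [6]. In the orbit, $m$ planes take turns carrying the residual. One further coordinate decays very slowly and supplies the monotonicity that is lost when a plane changes its frequency.

**Theorem 3.2** *Let $m\ge4$, $\beta'>b_m$ and $\rho,L>0$. There are a monotone $L$-Lipschitz operator $T$ on $R^{2m+1}$ with $T(0)=0$ and a run of Algorithm 1 for $T$ such that $r_k\gtrsim(k+1)^{-\beta'}$ for all $k$.*

**Proof.** We may assume $\rho=1$. Put
$$\beta=b_m,\qquad\lambda=\frac{2\beta(m-1)}m,\qquad\Lambda=\lambda^m,\qquad a=\frac\beta\lambda-\frac12=\frac1{2(m-1)} .$$
By (3.1), $\Lambda a=1-\beta$ and $\beta\lambda^{m-1}=m(1-\beta)>1$. Thus $1<\lambda<3/2$ and $a<1/\Lambda<\beta/\lambda$. Fix $0<\varepsilon<a$ with
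$$\beta+6\varepsilon\le\beta',\qquad 1/\Lambda+2\varepsilon<\beta/\lambda .$$

*Step 1: coefficients.* Define a continuous function $\Phi_0$ on $[1/\Lambda,1]$ by $\Phi_0(1/\Lambda)=1/\Lambda$, $\Phi_0(1)=1$,
$$\Phi_0(\xi)=\max\{a,\beta\xi-\tfrac12\}+\varepsilon\xi\quad\text{on }[1/\Lambda+\varepsilon,\,1-\varepsilon],$$
and affine interpolation on the two remaining intervals. Then $\Phi_0(\xi)\ge\max\{a,\beta\xi-\frac12\}$ everywhere, and the slopes of $\Phi_0$ on $[1/\Lambda+\varepsilon,1]$ are at least $\varepsilon$.

Identify $R^{2m+1}$ with $\mathbb C^m\times R$, and index the complex coordinates by the residues modulo $m$. We describe one such coordinate and omit its index. For $j$ in its residue class, call $[\lambda^{j-m},\lambda^j]$ *stage $j$*, and on this stage put $\Phi(\tau)=\lambda^j\Phi_0(\tau/\lambda^j)$. The pieces join to form a Lipschitz function with $\Phi(\tau)\ge a\tau$. For large $j$ put
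$$\Omega_j=e^{-(1/2+\varepsilon)\lambda^j},\quad W_j=[(1/\Lambda+2\varepsilon)\lambda^j,\ \lambda^j-3],\quad\chi_j(\tau)=\min\{1,\operatorname{dist}(\tau,R\setminus W_j)\}.$$
For large $k$, with $\ln k$ in stage $j$, define
$$\mu_k=\frac{\Phi(1+\ln k)-\Phi(\ln k)}k,\quad\omega_k=\Omega_j\chi_j(\ln k),\quad M_k=\mu_k+\mathrm i\omega_k,\quad A_k=e^{-\Phi(\ln k)} .$$
Then $k\mu_k$ is a bounded Lipschitz function of $\ln k$, $\omega_k\le k^{-1/2-\varepsilon}$ and $A_k\le k^{-a}$. Moreover,
$$\mu_k\ge\varepsilon/k\quad\text{if }\omega_k>0\text{ or }\omega_{k-1}>0, \tag{3.11}$$
$$\Omega_jA_k\lesssim k^{-1-\varepsilon}\quad\text{if }\ \lambda^{j-m}\le\ln k\le\min W_j+O(1)\ \text{ or }\ \ln k=\lambda^j+O(1). \tag{3.12}$$
The first case of (3.12) follows from $\Omega_jA_k\le e^{-(\beta/\lambda+\varepsilon)\lambda^j}$, and the second from $A_k\asymp1/k$.

*Step 2: the orbit.* Let $\delta=\varepsilon/4$ and $T_0(v)=v^{1+1/\delta}$ for $v>0$. Start at a large index, with $u=1$ in each complex coordinate and a small $v>0$ in the real one. Set
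$$\hat u_{k+1}=u_k-M_ku_k,\qquad u_{k+1}=u_k-M_{k+1}\hat u_{k+1},$$
$$\hat v_{k+1}=v_k-T_0(v_k),\qquad v_{k+1}=v_k-T_0(\hat v_{k+1}).$$
We have $\ln|u_{k+1}/u_k|=-\mu_{k+1}+O(k^{-1-2\varepsilon})$ and $\sum_{i\le k}\mu_i=\Phi(\ln k)+O(1)$. Hence $|u_k|\asymp|\hat u_k|\asymp A_k$. Also $v_{k+1}^{-1/\delta}-v_k^{-1/\delta}\to1/\delta$, which gives
$$v_k\asymp k^{-\delta},\qquad v_k-v_{k+1}\asymp k^{-1-\delta},\qquad v_k-\hat v_k\asymp k^{-2-\delta}.$$

Call the two points of $\mathbb C^m\times R$ with coordinates $(u_k,v_k)$ and $(\hat u_k,\hat v_k)$ the points of *level $k$*. At these points define $T(u,v)=(M_ku,T_0(v))$, coordinatewise. We claim that
$$\langle T(X)-T(X'),X-X'\rangle\ge L^{-1}\|T(X)-T(X')\|^2 \tag{3.13}$$
for any two points $X,X'$ of sufficiently large levels $k\le l$.

*Step 3: proof of (3.13).* Put $h=\min\{1,(l-k)/k\}$ if $l>k$. For the two points of one level, put $h=k^{-2}$. In the real coordinate $|v-v'|\gtrsim hk^{-\delta}$, and the difference quotient of $T_0$ between $v$ and $v'$ is $\asymp1/k$. So this coordinate contributes at least $ch^2k^{-1-\varepsilon/2}$, with $c>0$, to the difference of the two sides of (3.13). It therefore suffices to prove, in each complex coordinate, that
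$$\mathcal E:=\langle M_ku-M_lu',u-u'\rangle-L^{-1}|M_ku-M_lu'|^2\ge-Ch^2k^{-1-\varepsilon}. \tag{3.14}$$
We use
$$\langle M_ku-M_lu',u-u'\rangle=\frac{\mu_k+\mu_l}2|u-u'|^2+\frac{\mu_k-\mu_l}2(|u|^2-|u'|^2)+(\omega_k-\omega_l)\langle\mathrm iu,u-u'\rangle, \tag{3.15}$$
$$|M_ku-M_lu'|^2\le2|M_l|^2|u-u'|^2+2|M_k-M_l|^2|u|^2, \tag{3.16}$$
and $|M_k|^2=o(1/k)$.

**Case 1:** $l=k$. Here $\mathcal E=(\mu_k-|M_k|^2/L)|u_k-\hat u_k|^2$. If (3.11) applies, then $\mathcal E\ge0$. Otherwise
$$u_k-\hat u_k=(\mu_{k-1}-\mu_k+\mu_k\mu_{k-1})u_{k-1}=O(hA_k),$$
and (3.14) follows.

**Case 2:** $k<l\le2k$. Now $|\mu_k-\mu_l|\lesssim h/k$. Each step, with or without a hat, changes $\ln|u|$ by $O(1/k)$, so $\big||u|^2-|u'|^2\big|\lesssim hA_k^2$. The middle term of (3.15) is thus $O(h^2k^{-1-2a})$.

Suppose first that $\omega_i$ has one positive value for all $k-1\le i\le2k$. Then the last term of (3.15) vanishes. By (3.11), the first term of (3.15) absorbs $L^{-1}$ times the first term of (3.16). The second term of (3.16) is $O(h^2k^{-2})$, so (3.14) holds.

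Otherwise, either $\omega_i=0$ throughout this range, or $\ln k$ is within $O(1)$ of an endpoint of some $W_j$. In both situations, (3.12) and $A_k\le k^{-a}$ give
$$|M_i|A_k\lesssim k^{-1-\varepsilon}\quad(k-1\le i\le2k),\qquad|M_k-M_l|A_k\lesssim hk^{-1-\varepsilon}.$$
Hence $|u-u'|\lesssim hk^{-\varepsilon}$, and every term on the right of (3.15) and (3.16) is $O(h^2k^{-1-2\varepsilon})$.

**Case 3:** $l>2k$. Here $h=1$, and all terms except the last one of (3.15) are $O(k^{-1-2a})$. Since $\langle\mathrm iu,u\rangle=0$, that term is $O(|\omega_k-\omega_l|A_kA_l)$. Let $\ln k=\xi\lambda^j$ lie in stage $j$, so that $|\omega_k-\omega_l|\le\Omega_j$.

If $\ln l<\lambda^j-4$, then either $\omega_k=\omega_l$, or $\ln k\le\min W_j+1$ and (3.12) applies.

If $\ln l\ge\lambda^j-4$, then $A_l\lesssim e^{-a\Lambda\lambda^j}=e^{-(1-\beta)\lambda^j}$. Since $\Omega_jA_k\le e^{-(\beta\xi+\varepsilon)\lambda^j}$ and $\xi\le1$,
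$$\Omega_jA_kA_l\lesssim e^{-(\beta\xi+1-\beta+\varepsilon)\lambda^j}\le e^{-(\xi+\varepsilon)\lambda^j}\le k^{-1-\varepsilon}.$$
This proves (3.14), and with it (3.13).

*Step 4: extension and residuals.* Discard all levels below a large $k_1$. By (3.13), the map $I-(2/L)T$ is well defined and nonexpansive on the remaining points. By Kirszbraun's theorem [10], it extends to a nonexpansive map of $R^{2m+1}$. The resulting extension of $T$ satisfies (3.13) everywhere, so it is monotone and $L$-Lipschitz. By continuity, $T(0)=0$.

Started at $(u_{k_1},v_{k_1})$ with index $k_1$, Algorithm 1 produces $x^k=(u_k,v_k)$ and $y^k=(\hat u_{k+1},\hat v_{k+1})$. Given $k$, choose $j$ with $\xi=\lambda^{-j}\ln k\in[(1-\varepsilon)/\lambda,\,1-\varepsilon]$. Since $1-\varepsilon>\beta$, we have $\omega_k=\Omega_j$ in the coordinate $j \bmod m$. As $\xi\ge1/2$,
$$r_k\gtrsim\Omega_jA_k\ge e^{-(\beta\max\{\xi,1/\lambda\}+2\varepsilon)\lambda^j}\ge e^{-(\beta\xi+3\varepsilon)\lambda^j}\ge k^{-\beta-6\varepsilon}.$$
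Renumbering the iterates from zero completes the proof. □

**Theorem 3.3** *For every $m\ge4$ we have $\beta_{2m+1}=b_m$ and $b_{m+1}\le\beta_{2m+2}\le b_m$. As $n\to\infty$,*
$$\beta_n=\frac12+\frac{1+\ln(n/2)}n+O\Big(\frac{\ln^2n}{n^2}\Big).$$

**Proof.** The equality follows from Theorems 3.1 and 3.2, the latter with $\rho L$ small. The inequalities hold because a problem in $R^n$ embeds in $R^{n+1}$. Taking logarithms in (3.1) gives
$$m\ln(2b_m)=\ln m+(m-1)\ln\frac m{m-1}+\ln(2-2b_m).$$
This shows first that $b_m-\frac12=O(\ln m/m)$, and then that $m\ln(2b_m)=1+\ln m+O(\ln m/m)$. The expansion follows. □

**Remark 3.1** *The number $b_m$ is also the exact lower-limit exponent of $\|x^k-x^{k+1}\|$ for iterations of firmly nonexpansive maps of $R^{2m+1}$ that have a fixed point, that is, for the proximal point method with constant parameter. Such orbits are bounded and satisfy $\sum\|d^k\|^2<\infty$, $\Gamma\ge0$ and $\|d^{k+1}\|^2+\|d^{k+1}-d^k\|^2\le\|d^k\|^2$, which give (i)–(iii). For the lower bound, repeat the last construction with $L=1$ and one point per level, $u_{k+1}=u_k-M_ku_k$ and $v_{k+1}=v_k-T_0(v_k)$. Case 1 disappears, and $I-T$ is the required map.*

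## 4 Sharpness for the Line-Search Algorithm

Without a Lipschitz condition, a single coordinate can dictate the outcome of the line search. One plane rotating at a fixed frequency is then enough to make the algorithm slow.

**Theorem 4.1** *Let $\rho>0$, $\alpha,\theta\in(0,1)$ and $\gamma\in(0,2)$, and let $\{\epsilon_k\}$ be positive, nonincreasing and square summable. There are a continuous monotone bifunction on $R^3\times R^3$, convex in its second variable, and a starting point with the following properties. Problem (EP) has the unique solution $0$, the run of Algorithm 2 is infinite and uniquely determined, and*
$$\sigma_k\|g^k\|\ge\epsilon_k\quad\text{for all }k .$$

**Proof.** By scaling, it suffices to take $\rho=1$ and to obtain $\sigma_k\|g^k\|\gtrsim\epsilon_k$. Let $\psi$ and $R_0$ be given by Lemma 2.1, and let $\kappa>0$ be small in terms of $\theta$ and $\gamma$. Choose an odd, continuous, strictly increasing function $a:R\to R$ with
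$$a\big(\tfrac12(1-\theta)\kappa^2\psi(R)\big)\ge2R/\kappa\quad(0<R\le R_0). \tag{4.1}$$
This is possible because $\psi(R)\to0$ forces $R\to0$. On $\mathbb C\times R$ define
$$f((u,v),(u',v'))=\langle\mathrm iu,u'\rangle+a(v)(v'-v)+b(v)\max\{-v',0\}.$$
The continuous function $b$ will be chosen below, with $b=0$ on $(-\infty,0]$ and $0\le b\le a$ on $[0,\infty)$.

For any such $b$, the bifunction is continuous, convex in its second variable and zero on the diagonal. The only solution of (EP) is $0$. Monotonicity is clear when $vv'\ge0$. When $v>0>v'$, the symmetrized sum equals
$$(a(v)-b(v))v'-a(v)v+a(v')(v-v')\le0 .$$

*Step 1: the orbit.* We construct points $x^k=(u_k,v_k)$ such that, with $R_k=|u_k|$ and $\psi_k=\psi(R_k)$,
$$\kappa^2\psi_k<v_k<4\kappa^2\psi_k. \tag{4.2}$$
Start from $u_0=R_0$ and $v_0=2\kappa^2\psi(R_0)$. Given $x^k$, let $\theta_k$ be the power of $\theta$ with
$$\theta\kappa\psi_k/R_k<\theta_k\le\kappa\psi_k/R_k\le\kappa .$$
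Consider numbers $\zeta>0$ with $a(\zeta)\le\sqrt\kappa R_k$. By (4.1), they satisfy $\zeta<\frac12(1-\theta)\kappa^2\psi_k$. Put
$$w=\frac{v_k-\zeta}{\theta_k},\qquad\sigma=\theta_k\,\frac{R_k^2+a(\zeta)w}{(1+\theta_k^2)R_k^2+a(\zeta)^2},$$
$$u_{k+1}=u_k-\gamma\sigma(\theta_k+\mathrm i)u_k,\qquad v_{k+1}=v_k-\gamma\sigma a(\zeta).$$
By (4.2),
$$\kappa R_k/2\le w\le4\kappa R_k/\theta,\qquad w>v_k,\qquad\sigma=(1+O(\kappa))\theta_k, \tag{4.3}$$
where the constants in $O(\kappa)$ depend only on $\theta$ and $\gamma$.

The quantity $\gamma\sigma a(\zeta)$ is continuous in $\zeta$ and tends to $0$ with $\zeta$. At the largest allowed $\zeta$ it is at least $\frac12\gamma\theta\kappa^{3/2}\psi_k>v_k$. Hence we can choose $\zeta=\zeta_k$ so that
$$\kappa^2\psi_k<v_{k+1}<\min\{v_k,2\kappa^2\psi_k\},\qquad v_{k+1}\notin\{\zeta_0,\dots,\zeta_{k-1}\}.$$
Note that $\zeta_k<v_{k+1}$. Write $w_k$ and $\sigma_k$ for the resulting values. Then
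$$R_k^2-R_{k+1}^2=\big(\gamma(2-\gamma)+O(\kappa)\big)\theta_k^2R_k^2\in[c\psi_k^2,\ 2\kappa^2\psi_k^2] \tag{4.4}$$
with a fixed $c>0$. Thus $0<R_k-R_{k+1}\le\psi_k/2$, so $\psi_k/2\le\psi_{k+1}\le\psi_k$ and (4.2) persists.

By (4.4), $\psi_k\to0$, and so $v_k,\zeta_k\to0$. The $v_k$ are distinct, and the sets $\{v_k\}$ and $\{\zeta_k\}$ are disjoint. Also $0<w_k\le2R_k/\kappa\le a(v_k)$. Interpolating the ratio $b/a$ on $(0,\infty)$, we obtain a function $b$ of the required kind with
$$b(v_k)=a(v_k)-w_k,\qquad b(\zeta_k)=0\quad\text{for all }k .$$

*Step 2: Algorithm 2 follows this orbit.* For $v'<0$, the slope of $f(x^k,\cdot)$ in $v'$ is $w_k>v_k$. Therefore $y^k=((1-\mathrm i)u_k,\ v_k-w_k)$. The trial point with parameter $t$ is $z=((1-\mathrm it)u_k,\ v_k-tw_k)$. Whenever $b(v_k-tw_k)=0$, we have
$$f(z,y^k)=-(1-t)\big(R_k^2+a(v_k-tw_k)w_k\big). \tag{4.5}$$

If $\theta_k/\theta\le t\le1$, then $v_k-tw_k\le-\frac12(1-\theta)v_k$. By (4.1)–(4.3), $a(v_k-tw_k)w_k\le-R_k^2$. So $f(z,y^k)\ge0$, and the test (2.3) fails.

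If $t=\theta_k$, then $v_k-tw_k=\zeta_k$, and
$$f(z,y^k)\le-(1-\kappa)R_k^2\le-\tfrac\alpha2(R_k^2+w_k^2).$$
So the line search returns $\theta_k$. The function $f(z^k,\cdot)$ is affine, with gradient $g^k=((\theta_k+\mathrm i)u_k,\ a(\zeta_k))$. By (4.5), the algorithm produces exactly the $\sigma_k$ and $x^{k+1}$ of Step 1.

Finally, $\sigma_k\|g^k\|\ge\frac12\theta_kR_k\ge\frac12\theta\kappa\psi_k$, and $\psi_k\gtrsim\epsilon_k$ by (4.4) and Lemma 2.1. □

**Remark 4.1** *Theorem 4.1 identifies all valid replacements of $\sqrt{k+1}$ in (1.1) by a positive nondecreasing weight $p_k$. If $\sum p_k^{-2}=\infty$, square summability of the steps gives $\liminf p_k\sigma_k\|g^k\|=0$ for every infinite run on a pseudomonotone problem. If $\sum p_k^{-2}<\infty$, this fails for a continuous monotone problem in $R^3$. Thus $\sqrt{k\ln k}$ is valid and $\sqrt k\ln k$ is not.*

## 5 Numerical Values

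Solving (3.1) gives the following values, rounded to four decimals.

| $n$ | 9 | 11 | 21 | 101 |
|---|---|---|---|---|
| $\beta_n$ | 0.7429 | 0.7294 | 0.6649 | 0.5503 |

For $n\le8$, Theorem 3.1 gives $\beta_n\ge b_4$. For even $n\ge10$, Theorem 3.3 places $\beta_n$ between the values for its two odd neighbours. We have not determined the exact value in these dimensions, nor whether the lower limit vanishes at $\beta=\beta_n$ itself. We also do not know whether the constant $1/250$ in case (A) can be replaced by every number below $1/2$.
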